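\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Locating the spectral edge and the outlying complex eigenvalues of sparse directed block models}
\author{Claude}
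\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyclic structure in a digraph is often sought among those complex eigenvalues of the random walk matrix $D^{-1}A$ that stand apart from the bulk of the spectrum. We determine where the bulk ends, and what lies beyond it, in the directed stochastic block model with constant mean degrees. We assume a fixed number of blocks, positive edge rates and a supercritical graph, and we give sinks a zero row. The outer edge is a circle of explicit radius $r_*$: every neighborhood of every point on it holds a diverging number of eigenvalues, while the number outside any larger circle is bounded in probability. The radius is a minimum over fractional moments of the degrees, and it can be smaller than the usual second-moment radius by an arbitrarily large factor. The outliers converge to a Poisson family of regular polygons together with, when the minimizing exponent exceeds one, the eigenvalues of the block mean matrix of modulus above $r_*$. For such block eigenvalues, if simple and outside a countable set, we also find the limiting law of the right eigenvector. This gives the exact strength at which the eigenvalue of a planted $k$-cyclic structure becomes an outlier. The lower bound on the edge, which also covers the adjacency matrix, uses Montel's theorem in place of estimates on small singular values.
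\end{abstract}

\section{Introduction}

Networks that arise in biology, communication and the web are often both directed and sparse. Much of their analysis consists of finding groups of vertices that play a common role \cite{MV}. In a directed network such groups need not be densely connected inside. They may instead pass their edges around a cycle, from the first group to the second and so on back to the first.

Klymko and Sanders \cite{KS} proposed to find this structure from the complex eigenpairs of the random walk matrix $B=D^{-1}A$. They look for an eigenvalue that is separated from the central cluster in the direction of a root of unity, and they embed the vertices in the plane with its eigenvector. Their analysis is exact for purely cyclic graphs. With noise it rests on perturbation bounds that weaken as the cyclic region grows, although the method continues to work in their block model experiments. Related algorithms appear in \cite{VCD}, and Hermitian alternatives in \cite{CLSZ,VZ}. To interpret such a spectrum one needs to know how far the central cluster extends, when a planted eigenvalue leaves it, and what else can leave it.

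At constant mean degree, the known results on the first question are mainly upper bounds. Coste and Stephan \cite{CS} located the outliers of the adjacency matrix of a directed block model, allowing independent bounded weights, and described their eigenvectors. Coste \cite{Co21} bounded the second eigenvalue of $B$ in the directed configuration model with bounded degrees that are at least two. In both works the bound on the bulk is the larger of a second-moment radius and the largest weight. Non-rigorous cavity calculations also give a second-moment radius \cite{NM}. Lower bounds are harder, because digraphs have no Alon--Boppana theorem: every nontrivial eigenvalue of a de Bruijn digraph is zero (see \cite{MS}). For the adjacency matrix with one block, Sah, Sahasrabudhe and Sawhney \cite{SSS} proved convergence of the spectral distribution through a delicate study of small singular values. We know of no earlier proof locating the edge for the random walk matrix in this regime, or for a general block model.

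Here we answer the three questions for supercritical directed block models with a fixed number of blocks, positive edge rates and constant mean degrees. Rows of $B$ at vertices without out-edges are zero. Give each edge leaving a vertex of out-degree $d$ the weight $d^{-\alpha}$, and let $S(\alpha)$ record the limiting expected weight that a vertex of each block sends to each block. Writing $\rho$ for the spectral radius, we show that the outer edge of the spectrum is the circle of radius
\[
r_*=\min_{0<\alpha\le2}\rho(S(\alpha))^{1/\alpha}.
\]
Eigenvalues accumulate at every point of this circle (Theorem~\ref{thm:edge}). The eigenvalues beyond it converge to an explicit point process (Theorem~\ref{thm:out}). It consists of regular polygons produced by individual short cycles and, if the minimizing exponent exceeds one, the eigenvalues of $S(1)$ of modulus above $r_*$. When one of the latter is simple and avoids a countable set, its right eigenvector places each block around the centroid that the model predicts (Theorem~\ref{thm:vec}). The minimum need not occur at $\alpha=2$, so the second-moment radius is in general not the edge. The proofs apply to $D^{-\gamma}A$ for all $\gamma\in[0,1]$. For $\gamma=0$ they show that the radius in \cite{CS} is attained.

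Several ingredients are borrowed. The strategy of proving that $\det(I-zB)$ is tight and then identifying its coefficients is due to Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG}. Coste \cite{Co23} applied it to sparse Bernoulli matrices and found a product over Poisson cycles. The minimum over $\alpha$ parallels results on trees by Biggins \cite{Bi} and by Derrida, Evans and Speer \cite{DES}, and one of our lemmas is a cavity argument. Two steps are, to our knowledge, new. We bound fractional moments of the determinant by complex interpolation. For the lower bound, we insert paths of different lengths without changing the law of the graph. A shortage of eigenvalues then makes a meromorphic function omit three values, and Montel's theorem carries information across the edge to a region where it is false.

Section~\ref{sec:def} fixes the model and notation, and Section~\ref{sec:ex} introduces a cyclic example. Section~\ref{sec:out} treats the eigenpairs outside the circle, and Section~\ref{sec:edge} shows that the spectrum reaches it. Section~\ref{sec:app} returns to the example, and Section~\ref{sec:conc} lists what remains open.

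\section{Definitions and Notation}
\label{sec:def}

The $n$ vertices are split into a fixed number $b$ of blocks $V_1,\dots,V_b$ of sizes $n_a$, where $n_a/n\to\pi_a>0$. The block, or \emph{type}, of vertex $i$ is $\tau(i)$. Fix rates $c_{aa'}>0$. In the random digraph $G$, each ordered pair $(i,j)$, with $i=j$ allowed, is an edge independently with probability $c_{\tau(i)\tau(j)}/n$. Put $C_{aa'}=c_{aa'}\pi_{a'}$. We assume throughout that the model is \emph{supercritical}, meaning that $\rho(C)>1$.

Let $A$ be the adjacency matrix and $d_i$ the out-degree of $i$. A \emph{sink} is a vertex with $d_i=0$. Fix $\gamma\in[0,1]$ and define
\[
w_i=\max(d_i,1)^{-\gamma},\qquad B=\diag(w_i)A,\qquad q_n(z)=\det(I-zB).
\]
Thus $\gamma=1$ gives the random walk matrix and $\gamma=0$ the adjacency matrix. (For $\gamma=1$, making the sinks absorbing gives a stochastic matrix and only moves one eigenvalue per sink from $0$ to $1$.) The zeros of $q_n$ are the reciprocals of the nonzero eigenvalues of $B$. Both are counted with algebraic multiplicity.

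Let $\xi_a$ be a Poisson variable with mean $\sum_{a'}C_{aa'}$, and set
\[
S(\alpha)_{aa'}=C_{aa'}\,\E(1+\xi_a)^{-\gamma\alpha},\qquad M=S(1).
\]
We call $M$ the \emph{block mean matrix}. The function $\Lambda(\alpha)=\log\rho(S(\alpha))$ is real analytic, and it is convex by \cite{Ki}. Hence $h(\alpha)=\Lambda(\alpha)-\alpha\Lambda'(\alpha)$ is analytic and nonincreasing on $[0,\infty)$. Since $h(0)>0$, it has at most one zero there. The derivative of $\Lambda(\alpha)/\alpha$ is $-h(\alpha)/\alpha^2$, which justifies the following.

\begin{definition}{\sc (Edge Radius)}
Let $\alpha_*$ be the zero of $h$ in $(0,2)$ if there is one, and let $\alpha_*=2$ otherwise. Put
\[
r_*=\rho(S(\alpha_*))^{1/\alpha_*}=\min_{0<\alpha\le2}\rho(S(\alpha))^{1/\alpha},
\qquad \DD=\{z:|z|<1/r_*\}.
\]
\end{definition}

Two random objects describe $G$ locally. In the branching tree $\cT$, a vertex of type $a$ has independent Poisson$(C_{aa'})$ numbers of children of each type $a'$. Its generation $t$ is $\cT_t$. For a vertex $x$, let $L_x$ be the product of $d^{-\gamma}$ over the strict ancestors of $x$, where $d$ is the ancestor's number of children. Size-biasing a Poisson variable adds one to it, so for a root of type $a$,
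\begin{equation}
\label{eq:tree}
\E\sum_{x\in\cT_t}L_x^\alpha=(S(\alpha)^t\one)_a .
\end{equation}

The second object is a Poisson process $\cP$ of pairs $(\ell,W)$. For every $\ell\ge1$ and every sequence of types $a_1,\dots,a_\ell$, take a Poisson number of points with mean $\ell^{-1}C_{a_1a_2}\cdots C_{a_\ell a_1}$. Give each the weight $W=\prod_{i}(1+\xi_{a_i})^{-\gamma}$, with all factors independent. Then, for each $\ell$,
\begin{equation}
\label{eq:cycles}
\E\sum_{W:\,(\ell,W)\in\cP}W^\alpha=\frac{\tr S(\alpha)^\ell}{\ell}.
\end{equation}

We use three standard facts, in which ``w.h.p.'' means with probability tending to one.
\begin{itemize}
\item[(F1)] The out-neighborhoods of fixed depth of finitely many vertices, chosen uniformly and independently from given blocks, converge in total variation to those of independent copies of $\cT$.
\item[(F2)] The directed cycles up to any fixed length are w.h.p.\ vertex-disjoint. Their lengths and weights $\prod w_i$ converge in law to the corresponding part of $\cP$, jointly with and independently of the trees in (F1).
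\item[(F3)] The average over all vertices of a bounded function of the typed neighborhood of fixed radius, with edges followed in either direction, converges in probability to a constant.
\end{itemize}
They follow from the method of moments: a connected pattern with more edges than vertices has $O(1/n)$ expected copies, and disjoint patterns are asymptotically independent. See \cite{BJR,Co23} for these computations in the undirected and the one-block directed settings.

Holomorphic functions carry the topology of locally uniform convergence. A random sequence of them is tight if its suprema on compact sets are tight. A tight sequence converges in law if its Taylor coefficients converge in finite-dimensional distribution \cite{BCG}. As in \cite{KS}, we write $\theta_{p,k}=\exp(2\pi\iota p/k)$, where $\iota^2=-1$. The letter $K$ denotes constants that do not depend on $n$.

\section{A Motivating Example}
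\label{sec:ex}

\begin{example}{\bf (A Noisy Cycle with Uneven Activity)}
\label{ex:cyc}
Let $\gamma=1$, $k\ge3$ and $0<\eta<1$. Each vertex has a phase $g\in\mathbb{Z}/k\mathbb{Z}$ and one of finitely many activity classes $s$. Class $s$ has proportion $p_s>0$ and mean out-degree $\bar d_s>0$, with $\sum_s p_s\bar d_s>1$. The blocks and rates are
\[
\pi_{(g,s)}=p_s/k,\qquad
c_{(g,s),(g',s')}=\bar d_s\bigl(1-\eta+k\eta\,1_{\{g'=g+1\}}\bigr).
\]
An edge follows the cycle with probability $\eta$, and otherwise has a uniformly random target.
\end{example}

Let $\Delta$ have the limiting out-degree distribution, a mixture of Poisson laws, and put
\[
m(\alpha)=\E\bigl[\Delta^{1-\alpha};\,\Delta\ge1\bigr].
\]
The matrix $S(\alpha)$ is the Kronecker product of a rank-one matrix of trace $m(\alpha)$ and a circulant matrix with eigenvalues $1$ and $\eta\theta_{p,k}$, $1\le p<k$. Therefore $\rho(S(\alpha))=m(\alpha)$, and $M$ has the simple eigenpair
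\begin{equation}
\label{eq:mu}
\mu=\eta\,m(1)\,\theta_{1,k},\qquad \phi_{(g,s)}=(1-e^{-\bar d_s})\,\theta_{g,k}.
\end{equation}
This is the eigenpair that the method of \cite{KS} aims to find.

A variance heuristic suggests when it can be found. After $t$ steps of the walk the signal has size $|\mu|^t$ and the noise has standard deviation about $m(2)^{t/2}$, so one expects the condition $|\mu|>\sqrt{m(2)}$. The heuristic overlooks two effects. The variance may come from rare paths through vertices of low degree, which a typical vertex does not see. Also, a single triangle with out-degrees $d_1,d_2,d_3$ has, taken alone, the eigenvalue $(d_1d_2d_3)^{-1/3}\theta_{1,3}$, which imitates a 3-cyclic community. Both effects appear in the theorems below.

\section{Outside the circle}
\label{sec:out}

\subsection{Fractional moments of the determinant}

For a nonnegative square matrix $T$, let $\cyc(T)$ be the sum, over all simple directed cycles including loops, of the product of the entries of $T$ along the cycle.

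\begin{lemma}
\label{lem:det}
Let $X$ be a random complex square matrix with independent rows, and let $T$ be a nonnegative matrix of the same size.
\begin{itemize}
\item[(a)] If $0<\alpha\le1$ and $\E|X_{ij}|^\alpha\le T_{ij}$ for all $i,j$, then $\E|\det(I-X)|^\alpha\le e^{\cyc(T)}$.
\item[(b)] Suppose that $\Var(\sum_jX_{ij}y_j)\le\sum_jT_{ij}|y_j|^2$ for all $i$ and all complex vectors $y$. Put $\nu_i=\sum_j|\E X_{ij}|^2$. Then
\[
\E|\det(I-X)|^2\le\exp\Bigl(2\sum_i|\E X_{ii}|+\cyc(T)+\sum_{\ell\ge0}\one^{\top}T^\ell\nu\Bigr).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The determinant is a signed sum, over families of vertex-disjoint cycles, of products of entries of $X$. Each product uses each row at most once. Apply the subadditivity of $x\mapsto x^\alpha$ and take expectations. Then drop the disjointness condition and use $\prod(1+x_i)\le\exp\sum x_i$.

(b) Put $H=I-\E X$. For any linear form $f$, row $i$ satisfies
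\[
\E|f((I-X)_i)|^2\le|f(H_i)|^2+\sum_jT_{ij}|f(e_j)|^2.
\]
The determinant is linear in each row, so we may apply this to the rows in turn. We get
\[
\E|\det(I-X)|^2\le\sum_{J}\ \sum_{\sigma}\ |\det H_{J^c,\sigma(J)^c}|^2\prod_{i\in J}T_{i\sigma(i)},
\]
where $J$ runs over sets of indices and $\sigma$ over injections from $J$ into the index set. Bound the minor by Hadamard's inequality. A row $i\in\sigma(J)\setminus J$ has lost its diagonal entry, so its squared norm is at most $\nu_i$. Any other row has squared norm at most $1+2|\E X_{ii}|+\nu_i$. These other rows contribute at most $\exp(2\sum|\E X_{ii}|+\one^\top\nu)$ in total.

The arrows $i\to\sigma(i)$ form disjoint cycles and paths, and the last vertices of the paths are exactly the elements of $\sigma(J)\setminus J$. Dropping disjointness bounds the remaining sum by $\exp(\cyc(T)+\sum_{\ell\ge1}\one^\top T^\ell\nu)$.
\end{proof}

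For an exponent between one and two, we vary the weights $w_i$ holomorphically so that both parts of the lemma apply with the same matrix $T$. Let $d_{ia}$ be the number of out-neighbors of $i$ in $V_a$, and let $\cF$ be the $\sigma$-field generated by all the $d_{ia}$.

\begin{lemma}
\label{lem:mom}
Let $\alpha=\alpha_*$ and $0<R_0<1/r_*$. There is a constant $K$ such that w.h.p., for all $|z|\le R_0$,
\[
\E\bigl[\,|q_n(z)|^\alpha\mid\cF\,\bigr]\le K.
\]
If $\alpha>1$, then also, for every deterministic vector $v$ with $\|v\|_\infty\le1$,
\[
\frac1n\sum_i\E\bigl[\,|(\adj(I-zB)v)_i|^\alpha\mid\cF\,\bigr]\le K.
\]
\end{lemma}

\begin{proof}
Given $\cF$, the rows of $A$ are independent, and row $i$ selects an independent uniform $d_{ia}$-subset of each $V_a$. Define
\[
T_{ij}=(R_0w_i)^\alpha\frac{d_{i\tau(j)}}{n_{\tau(j)}},
\qquad
\widehat T_{aa'}=\frac1{n_a}\sum_{i\in V_a}(R_0w_i)^\alpha d_{ia'}.
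\]
By the law of large numbers, $\widehat T\to R_0^\alpha S(\alpha)$ in probability. The limit is a positive matrix of spectral radius $(R_0r_*)^\alpha<1$. So w.h.p.\ $\widehat T$ is entrywise below a fixed matrix of spectral radius less than one, and $\sum_id_i^2\le Kn$. We work on this event, and all expectations below are conditional on $\cF$.

Let $\Pi$ be the $b\times n$ matrix that averages a vector over each block. Then $T=T'\Pi$ and $\widehat T=\Pi T'$, where $T'_{ia}=(R_0w_i)^\alpha d_{ia}$. Hence $\tr T^\ell=\tr\widehat T^\ell$ for $\ell\ge1$, and $\Pi T^\ell=\widehat T^\ell\Pi$. Since $\one^\top=(n_1,\dots,n_b)\Pi$, it follows that
\begin{equation}
\label{eq:T}
\cyc(T)\le K,\qquad \sum_{\ell\ge0}\one^\top T^\ell\le K\one^\top\quad\text{entrywise}.
\end{equation}
If $\alpha\le1$, Lemma~\ref{lem:det}(a) with $X=zB$ finishes the proof.

Suppose that $\alpha>1$ and $z\ne0$. For $0\le\operatorname{Re}s\le1$, put
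\[
X(s)=\frac z{|z|}\,\diag\bigl((|z|w_i)^{\alpha(1-s/2)}\bigr)A,\qquad \Phi(s)=\det(I-X(s)).
\]
On the line $\operatorname{Re}s=0$ we have $\E|X_{ij}|\le T_{ij}$, so $\|\Phi(s)\|_{L^1}\le K$.

Now let $\operatorname{Re}s=1$. The sum of $y_j$ over a uniform $d$-subset of $V_a$ has variance at most $(d/n_a)\sum_{j\in V_a}|y_j|^2$, so the hypothesis of Lemma~\ref{lem:det}(b) holds with $T$. Moreover $|\E X_{ij}|\le Kd_i/n$, so $\sum|\E X_{ii}|$ and $\sum\nu_i$ are bounded. By \eqref{eq:T}, $\|\Phi(s)\|_{L^2}\le K$.

The family $\Phi$ is bounded and holomorphic on the strip, and the probability space is finite. Complex interpolation of $L^p$ spaces \cite[Theorem 5.1.1]{BL} gives, for $\vartheta=2-2/\alpha$,
\[
\|\Phi(\vartheta)\|_{L^\alpha}\le
\sup_{\operatorname{Re}s=0}\|\Phi(s)\|_{L^1}^{1-\vartheta}\
\sup_{\operatorname{Re}s=1}\|\Phi(s)\|_{L^2}^{\vartheta}\le K.
\]
Since $X(\vartheta)=zB$, this is the first bound.

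For the second bound, border $X(s)$ with a new index $0$. Put $X_{j0}=v_j/\sqrt n$, and let row $0$ be $\varepsilon\sqrt n\,e_u^\top$, where the sign $\varepsilon$ and the vertex $u$ are uniform and independent of everything else. At $s=\vartheta$ the bordered determinant is
\[
q_n(z)-\varepsilon\,(\adj(I-zB)v)_u .
\]
In Lemma~\ref{lem:det}(a), the cycles through $0$ add at most $n^{-1}\sum_\ell\one^\top T^\ell\one\le K$ to the exponent. In Lemma~\ref{lem:det}(b), take $T_{0j}=1$ for $j\neq0$, and let column $0$ of $T$ vanish. Then $\nu_0=0$, every other $\nu_j$ grows by at most $1/n$, there are no new cycles, and the paths starting at $0$ double the path sum. The same interpolation bounds the bordered determinant in $L^\alpha$. Subtracting $q_n(z)$ gives the claim.
\end{proof}

\subsection{Outlying eigenvalues}

\begin{theorem}
\label{thm:out}
The polynomials $q_n$ converge in law on $\DD$ to a random holomorphic function $F$ with $F(0)=1$. The point process of eigenvalues of $B$ in $\{|\lambda|>r_*\}$ converges in law to the union, with multiplicity, of
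\begin{itemize}
\item[(i)] the regular polygons $\{\lambda:\lambda^\ell=W\}$, for all $(\ell,W)\in\cP$ with $W^{1/\ell}>r_*$;
\item[(ii)] if $\alpha_*>1$, the eigenvalues $\mu$ of $M$ with $|\mu|>r_*$.
\end{itemize}
For every $r>r_*$, the number of eigenvalues of $B$ of modulus at least $r$ is bounded in probability.
\end{theorem}

\begin{proof}
Let $\alpha=\alpha_*$. The function $|q_n|^\alpha$ is subharmonic, so its supremum on a disc is at most a constant times its mean on a larger concentric circle. By Lemma~\ref{lem:mom}, the sequence $q_n$ is tight on $\DD$. Each coefficient of $q_n$ is a signed sum over families of disjoint cycles of a given total length. By (F2), the coefficients converge jointly to those of the formal power series
\[
F(z)=\prod_{(\ell,W)\in\cP}(1-Wz^\ell).
\]
Thus $q_n\to F$ in law. It remains to find the zeros of $F$.

Fix $R_0<1/r_*$. By \eqref{eq:cycles},
\[
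t_\ell:=\E\sum_{W:\,(\ell,W)\in\cP}(WR_0^\ell)^\alpha\le b\,(R_0r_*)^{\alpha\ell}.
\]
So almost surely $\sum_{\cP}(WR_0^\ell)^\beta<\infty$ for every $\beta\ge\alpha$. If $\alpha\le1$, the product converges absolutely on $|z|\le R_0$, and its zeros are those of its factors.

If $\alpha>1$, let $Z_\ell$ be the sum of the weights of the points of length $\ell$. Then $\E Z_\ell=\tr M^\ell/\ell$, and as formal power series
\begin{equation}
\label{eq:F}
F(z)=\det(I-zM)\;\exp\Bigl(-\sum_{\ell\ge1}(Z_\ell-\E Z_\ell)z^\ell\Bigr)\prod_{(\ell,W)\in\cP}(1-Wz^\ell)e^{Wz^\ell}.
\end{equation}
The last product converges absolutely on $|z|\le R_0$, by the case $\beta=2$. The points with $WR_0^\ell\le1$ contribute a variance of at most $t_\ell$ to $R_0^\ell Z_\ell$. The other points contribute a mean of at most $t_\ell$. Hence
\[
R_0^\ell\,\E|Z_\ell-\E Z_\ell|\le\sqrt{t_\ell}+2t_\ell ,
\]
and the series in the exponential converges uniformly almost surely. So \eqref{eq:F} holds on $\DD$, and the zeros of $F$ are those of $\det(I-zM)$ and of the factors $1-Wz^\ell$. Hurwitz's theorem and the substitution $\lambda=1/z$ give the remaining claims.
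\end{proof}

\subsection{Spectral coordinates}

We next describe the planar embedding given by an outlier of kind (ii). We exclude the countably many values at which it could coincide with a vertex of a polygon. The martingale estimate in the proof is that of Biggins \cite{Bi}.

\begin{theorem}
\label{thm:vec}
Suppose that $\alpha_*>1$. Let $\mu$ be an algebraically simple eigenvalue of $M$ with $|\mu|>r_*$ and right eigenvector $\phi$. Assume that $\mu^\ell\ne N^{-\gamma}$ for all positive integers $\ell,N$. Then the limit
\[
Y^{(a)}=\lim_{t\to\infty}\mu^{-t}\sum_{x\in\cT_t}L_x\phi_{\tau(x)}\qquad(\text{root of type }a)
\]
exists in $L^{\alpha_*}$ and has mean $\phi_a$. The eigenvalue $\lambda_n$ of $B$ nearest to $\mu$ is w.h.p.\ simple and converges to $\mu$ in probability. It has a right eigenvector $\mathbf{x}$ such that, in probability and for every block $a$, the empirical distribution of $(\mathbf{x}_i)_{i\in V_a}$ converges weakly to the law of $Y^{(a)}$, and
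\[
\frac1{n_a}\sum_{i\in V_a}\mathbf{x}_i\longrightarrow\phi_a .
\]
\end{theorem}

\begin{proof}
Let $\alpha=\alpha_*$, and let $Y_t$ be the expression under the limit. Since $M\phi=\mu\phi$, we have $Y_{t+1}-Y_t=\mu^{-t}\sum_{x\in\cT_t}L_x\chi_x$. Given the tree up to generation $t$, the $\chi_x$ are independent and centered, with bounded second moments. For independent centered real variables and $1\le\alpha\le2$, one has $\E|\sum U_i|^\alpha\le2\sum\E|U_i|^\alpha$ \cite{vBE}. Applying this to real and imaginary parts and using \eqref{eq:tree}, we get
\[
\|Y_{t+1}-Y_t\|_{L^\alpha}\le K(r_*/|\mu|)^t.
\]
So $Y_t$ converges in $L^\alpha$, with mean $\phi_a$. Also, the series
\[
\Psi(z)=Y_0+\sum_{t\ge1}(\mu z)^t(Y_t-Y_{t-1})
\]
converges on $\DD$ almost surely, and $\Psi(1/\mu)=Y^{(a)}$.

By \eqref{eq:F} and the hypotheses, $F(z)=(1-\mu z)F_1(z)$ with $F_1(1/\mu)\ne0$ almost surely. This proves the claims about $\lambda_n$.

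Put $v_i=\phi_{\tau(i)}$ and $y(z)=\adj(I-zB)v$. Near the origin,
\[
y_i(z)=q_n(z)\sum_{t\ge0}z^t(B^tv)_i.
\]
Choose $i,i'$ independently and uniformly in $V_a$. By Lemma~\ref{lem:mom} and subharmonicity, $y_i$ and $y_{i'}$ are tight on $\DD$. By (F1), $(B^tv)_i$ converges in law to $\mu^tY_t$, and formally $\sum_t(\mu z)^tY_t=\Psi(z)/(1-\mu z)$. Together with (F2), this gives
\[
(q_n,y_i,y_{i'})\longrightarrow(F,F_1\Psi,F_1\widetilde\Psi)\quad\text{in law},
\]
where $\widetilde\Psi$ is a copy of $\Psi$ and $F,\Psi,\widetilde\Psi$ are independent. Define
\[
\mathbf{x}=-\lambda_n\,y(1/\lambda_n)\big/q_n'(1/\lambda_n).
\]
The identity $(I-zB)y(z)=q_n(z)v$ gives $B\mathbf{x}=\lambda_n\mathbf{x}$. Since $F'(1/\mu)=-\mu F_1(1/\mu)$, the pair $(\mathbf{x}_i,\mathbf{x}_{i'})$ converges in law to two independent copies of $Y^{(a)}$. The block average of any bounded continuous function of $\mathbf{x}_i$ therefore has the required limiting mean, and its variance tends to zero.

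Finally, $n^{-1}\sum_i|y_i(z)|^\alpha$ is subharmonic, so Lemma~\ref{lem:mom} shows that $n^{-1}\sum_i|\mathbf{x}_i|^\alpha$ is bounded in probability. Since $\alpha>1$, the block means converge as well. In particular $\mathbf{x}\ne0$ w.h.p.
\end{proof}

\section{On the circle}
\label{sec:edge}

Theorem~\ref{thm:out} leaves open the possibility that the bulk ends well inside the circle of radius $r_*$. We now exclude it.

Put $R(z)=(I-zB)^{-1}$, with all entries taken to be $\infty$ when $q_n(z)=0$. Throughout this section, $u$ is a uniformly random sink and $j$ is a uniformly random vertex, chosen independently given $G$. By (F3), w.h.p.\ a positive fraction of every block consists of isolated vertices, and hence of sinks. The argument concerns the entry $R_{ju}(z)$. We first show that it cannot be small at a point with $|z|>1/r_*$. We then show that it would be small at such a point if eigenvalues were scarce near the circle.

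\begin{lemma}
\label{lem:tree}
Let $|z|>1/r_*$, and draw the type of the root of $\cT$ from $\pi$. There is $\zeta>0$ such that for every $K$ there is $t$ for which, with probability at least $\zeta$,
\begin{equation}
\label{eq:big}
\sum_{x\in\cT_t,\ \tau(x)=a}\min\bigl(1,|z^tL_x|^2\bigr)\ge K\qquad\text{for every type }a .
\end{equation}
\end{lemma}

\begin{proof}
Whether $\alpha_*=2$ or $h(\alpha_*)=0$, we have $h(\alpha_*)+2\Lambda'(\alpha_*)=2\log r_*$. So we can choose $\alpha\in(0,\alpha_*)$ and $\delta>0$ such that, with $h$ and $\Lambda'$ evaluated at $\alpha$,
\[
h>4\delta,\qquad h+2\Lambda'+2\log|z|>6\delta .
\]
Let $f$ be the right Perron vector of $S(\alpha)$. Consider the Markov chain that moves from type $a$ to type $a'$ and collects the factor $(1+d)^{-\gamma}$ with probability
\[
C_{aa'}\,\P(\xi_a=d)\,(1+d)^{-\gamma\alpha}\,e^{-\Lambda(\alpha)}f_{a'}/f_a .
\]
By the formula for the derivative of a Perron root, the stationary mean of the logarithm of the factor is $\Lambda'$. Let $L$ be the product of the first $N$ factors.

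For a root of type $1$, call $x\in\cT_N$ \emph{good} if it has type $1$ and $|\log L_x-N\Lambda'|\le N\delta$. The expected number of good vertices equals the expectation of $e^{N\Lambda(\alpha)}L^{-\alpha}$ on the corresponding event for the chain. By the law of large numbers for Markov chains, the probability of this event has a positive limit. So for a large fixed $N$, the expected number of good vertices is at least $e^{N(h-3\delta)}>1$.

Repeating the selection from each good vertex gives a supercritical Galton--Watson process of finite variance. With some probability $2\zeta>0$, the root has type $1$ and this process has at least $e^{t'(h-4\delta)}$ members in $\cT_{t'}$ for all large multiples $t'$ of $N$. Each member has $L_x\ge e^{t'(\Lambda'-\delta)}$. By the choice of $\delta$, the sum of $\min(1,|z^{t'}L_x|^2)$ over the members tends to infinity.

Each member independently has, with a fixed positive probability, exactly one child of each type. Passing to such a child multiplies $|z^{t'}L_x|$ by the constant $|z|b^{-\gamma}$. Chebyshev's inequality now gives \eqref{eq:big} with $t=t'+1$ and $t'$ large.
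\end{proof}

\begin{lemma}
\label{lem:cav}
Fix $z$ with $|z|>1/r_*$. Let $\cE_n$ be events determined by $G$ such that, along some sequence of values of $n$,
\[
\E\bigl[1_{\cE_n}\min(1,|R_{ju}(z)|)\bigr]\to0 .
\]
Then $\P(\cE_n)\to0$ along this sequence.
\end{lemma}

\begin{proof}
We may assume that $q_n(z)\ne0$ on $\cE_n$. Let $v$ be the solution of
\[
v=zB(\one+v).
\]
We will show that, on $\cE_n$, a typical entry of this solution would too often exceed many other typical entries.

By (F3), there is $p\in(0,1/2]$ such that w.h.p.\ two things hold. At least a fraction $p$ of each block consists of sinks, where $v_i=0$. At least $pn$ vertices have a sink as their only out-neighbor, and there $v_i=z$. Fix an integer $N\ge1/p$, and let $s$ be the $\lceil n/(2N)\rceil$-th largest of the numbers $|v_i|$. Then $s\ge|z|$, at most $n/(2N)$ entries exceed $s$ in modulus, and in some block $a_0$ at least a fraction $1/(2N)$ of the entries have modulus at least $s$.

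\emph{Grafting a tree.} Fix $t$, to be chosen below. Sample $\cT$ up to generation $t$, independently of $G$, with root type drawn from $\pi$. Identify each vertex of generation less than $t$ with a uniform sink of $G$ of the same type, and call the set of these sinks $\cI$. Identify each vertex of $\cT_t$ with a uniform vertex of the same type. These choices are independent, and w.h.p.\ distinct. Add the edges of the tree to $G$. This gives a graph $G^+$ with root $o$, matrix $B^+$ and, if $I-zB^+$ is invertible, solution $v^+$.

The pair $(G^+,o)$ is within $o(1)$ in total variation of a sample from the model with a uniform root. To see this, start from such a sample and expose the rows of the vertices at distance less than $t$ from the root. By (F1), the exposed edges form a tree distributed asymptotically as above. Given its shape and types, its labels are uniform, and the other rows keep their original law. Erasing the exposed rows thus leaves a sample conditioned on some uniformly chosen vertices being sinks. The likelihood ratio between this experiment and choosing uniform sinks in an unconditioned sample is, up to a factor $1+o(1)$, a finite product of ratios of the number of sinks in a block to its mean. It tends to one in probability.

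Choose further independent uniform vertices $i_1,\dots,i_N$. By exchangeability,
\begin{equation}
\label{eq:exch}
\P\Bigl(I-zB^+\text{ is invertible and }|v^+_o|>\max_{l\le N}|v^+_{i_l}|\Bigr)\le\frac1{N+1}+o(1).
\end{equation}

\emph{Comparing the two solutions.} The matrices $B^+$ and $B$ differ only in the rows $\cI$, where $B$ vanishes. Hence any solution $v^+$ satisfies
\[
v_i^+=v_i+\sum_{u'\in\cI}R_{iu'}(z)\,v^+_{u'}\qquad\text{for all }i.
\]
By recursion along the tree, each $v^+_{u'}$ is an affine function of $(v^+_x)_{x\in\cT_t}$ whose coefficients depend only on $\cT$ and $z$. In particular $v^+_o=\omega+\sum_{x\in\cT_t}z^tL_xv_x^+$, where $\omega=\omega(\cT,z)$.

By hypothesis, the entries $R_{iu'}(z)$ with $u'\in\cI$ and $i\in\cT_t\cup\{i_1,\dots,i_N\}$ tend to zero in probability on $\cE_n$. So the linear system for $(v_x^+)_{x\in\cT_t}$ has matrix $I+o(1)$. Applied to the homogeneous equation, this shows that $I-zB^+$ is invertible. With $V=\max_{x\in\cT_t}|v_x|$, it also gives
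\begin{equation}
\label{eq:approx}
v^+_o=Q+o(1+V),\qquad v^+_{i_l}=v_{i_l}+o(1+V),
\qquad\text{where }Q=\omega+\sum_{x\in\cT_t}z^tL_xv_x .
\end{equation}
These statements hold in probability on $\cE_n$.

\emph{The root is too large.} Given $G$ and $\cT$, the values $v_x$, $x\in\cT_t$, are independent, and each is zero with probability at least $p$. So we may write $v_x=\beta_xv'_x$, where the $\beta_x$ are Bernoulli$(1-p)$ and all the $\beta_x,v_x'$ are independent. Put
\[
\Sigma^2=\sum_{x\in\cT_t}|z^tL_xv_x'|^2.
\]
Averaging over the $\beta_x$ alone, we have $\E|Q|^2=|\E Q|^2+p(1-p)\Sigma^2$. Also, $(\E|Q|^4)^{1/4}$ is at most $|\E Q|$ plus an absolute constant times $\Sigma$. By the Paley--Zygmund inequality, there is $\kappa>0$, depending only on $p$, such that $|Q|\ge\kappa\Sigma$ with conditional probability at least $\kappa$.

On the event \eqref{eq:big}, the ratio $\Sigma^2/s^2$ is at least
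\[
\sum_{x\in\cT_t,\ \tau(x)=a_0}\min(1,|z^tL_x|^2)\,1_{\{|v'_x|\ge s\}} .
\]
This is a sum of independent $[0,1]$-valued variables with mean at least $K/(2N)$. Choose $K$ so large that, by Chebyshev's inequality, $\kappa\Sigma\ge3s$ with probability at least $1/2$. Take $t$ from Lemma~\ref{lem:tree}. Independently, $\max_l|v_{i_l}|\le s$ with probability at least $1/2$.

When all these events occur, $1+V$ is at most $\Sigma$ times a constant depending only on $\cT$, $z$ and $p$. Then \eqref{eq:approx} gives
\[
|v_o^+|\ge(\kappa-o(1))\Sigma,\qquad \max_l|v^+_{i_l}|\le(\kappa/3+o(1))\Sigma .
\]
Comparing with \eqref{eq:exch}, we obtain
\[
\frac{\zeta\kappa}4\,\limsup_n\P(\cE_n)\le\frac1{N+1}.
\]
Neither $\zeta$ nor $\kappa$ depends on $N$, so the lemma follows.
\end{proof}

Now put $g_n(z)=\adj(I-zB)_{ju}$, so that $R_{ju}=g_n/q_n$ away from the zeros of $q_n$. The next lemma produces many linearly related polynomials, each distributed like $q_n$.

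\begin{lemma}
\label{lem:plant}
For each fixed $\ell\ge1$, the total variation distance between the laws of $q_n-z^\ell g_n$ and $q_n$ tends to zero. Moreover, $(q_n,g_n)\to(F,0)$ in law on $\DD$.
\end{lemma}

\begin{proof}
Call a tuple $\mathbf{u}=(u_1,\dots,u_\ell,j')$ of distinct vertices \emph{free} if $u_1$ is a sink and $u_2,\dots,u_\ell$ are isolated. Let $G+\mathbf{u}$ be $G$ with the path $u_1\to\cdots\to u_\ell\to j'$ added. The new edges have weight one, and no old weight changes. Eliminating $u_2,\dots,u_\ell$ shows that the polynomial of $G+\mathbf{u}$ is
\[
\det(I-zB-z^\ell e_{u_1}e_{j'}^\top)=q_n(z)-z^\ell\adj(I-zB)_{j'u_1}.
\]
For a uniform free tuple, $(u_1,j')$ can be coupled to equal $(u,j)$ w.h.p. It is therefore enough to compare the laws of $G+\mathbf{u}$ and $G$.

Call a path \emph{removable} if deleting its $\ell$ edges leaves a free tuple. Let $c(\mathbf{u})$ be the product of the rates of these edges. Adding the path multiplies the probability of the graph by $(1+O(1/n))\,c(\mathbf{u})n^{-\ell}$. So, uniformly over functions $\Phi$ of the graph with values in $[0,1]$,
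\[
\E\Bigl[\frac1{n^{\ell+1}}\sum_{\mathbf{u}\text{ free}}\Phi(G+\mathbf{u})\Bigr]
=\E\Bigl[\Phi(G)\,\frac1n\sum_{\mathbf{u}\text{ removable}}\frac1{c(\mathbf{u})}\Bigr]+o(1).
\]
A removable path is determined by its first vertex. So the normalized sum on the right is bounded and, by (F3), converges in probability to a constant. The number of free tuples divided by $n^{\ell+1}$ converges in probability to a positive constant. Taking $\Phi=1$ shows that the two constants agree, and the first claim follows.

The case $\ell=1$ shows that $zg_n$, and hence $g_n$, is tight on $\DD$. Near the origin, $g_n=q_n\sum_tz^t(B^t)_{ju}$. For fixed $t$ we have $(B^t)_{ju}=0$ w.h.p., because the number of vertices reached from $j$ in $t$ steps is bounded in probability. So every Taylor coefficient of $g_n$ vanishes w.h.p., and $g_n\to0$.
\end{proof}

The last lemma is deterministic. It uses Montel's theorem in the following form: holomorphic functions on a domain that omit the values $0$ and $1$ form a normal family, with the constant $\infty$ allowed as a limit \cite{Sc}.

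\begin{lemma}
\label{lem:montel}
Let $U$ be an open disc centered on $\partial\DD$, and let $U'$ be a smaller concentric disc. Let $q_n,g_n$ be polynomials with $q_n\to F\not\equiv0$ and $g_n\to0$ on $\DD$. Fix $K$ and $N$. Suppose that, for every $n$, at least three of the polynomials $q_n-z^\ell g_n$, $1\le\ell\le N$, have at most $K$ zeros in $U$. Then $q_n$ has at most $K$ zeros in $U'$ for all large $n$, and
\[
\int_U\min(1,|g_n/q_n|)\to0,
\]
where the integral is with respect to area.
\end{lemma}

\begin{proof}
It suffices to show that every subsequence has a further subsequence along which both conclusions hold. We may therefore assume that the three exponents $\ell_1,\ell_2,\ell_3$ are fixed. Put $p_i=z^{\ell_i}$ and $f_i=q_n-p_ig_n$. We may also assume that the zeros of $f_1f_2f_3$ in $U$ converge in $\overline U$. Let $Z$ be the finite set consisting of their limits and the zeros of the differences $p_i-p_{i'}$, $i\ne i'$. Define
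\[
H_n=\frac{(p_2-p_3)f_1}{(p_1-p_3)f_2},
\qquad\text{so that}\qquad
H_n-1=\frac{(p_2-p_1)f_3}{(p_1-p_3)f_2}.
\]
On each relatively compact subdomain of $U\setminus Z$, the function $H_n$ is holomorphic and omits $0$ and $1$ for large $n$. So the sequence is normal on the connected set $U\setminus Z$.

On $(U\cap\DD)\setminus Z$, away from the zeros of $F$, we have $f_1/f_2\to1$. By the identity theorem, every subsequential limit of $H_n$ equals $(p_2-p_3)/(p_1-p_3)$. Thus $f_1/f_2\to1$ locally uniformly on all of $U\setminus Z$. On the same set,
\[
\frac{g_n}{f_2}=\frac{1-f_1/f_2}{p_1-p_2}\to0,
\qquad
\frac{q_n}{f_2}=1+p_2\frac{g_n}{f_2}\to1 .
\]
Dominated convergence gives the claim about the integral. For the claim about zeros, apply Rouch\'e's theorem to $q_n$ and $f_2$ on a concentric circle between $\partial U'$ and $\partial U$ that avoids $Z$.
\end{proof}

\begin{theorem}
\label{thm:edge}
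For every $\lambda_0$ with $|\lambda_0|=r_*$ and every neighborhood of $\lambda_0$, the number of eigenvalues of $B$ in that neighborhood tends to infinity in probability.
\end{theorem}

\begin{proof}
Put $z_0=1/\lambda_0$, and suppose that the claim fails. For an integer $K$, let $\varrho_n$ be the supremum of the radii of the open discs about $z_0$ that contain at most $K$ zeros of $q_n$. For some $K$, and along some subsequence, $\varrho_n$ converges in law on $[0,\infty]$ to a variable $\varrho$ with $\P(\varrho>0)>0$. Choose $\delta>0$ with $\P(\varrho=\delta)=0$ and $\P(\varrho>\delta)>0$, and let $0<\delta'<\delta$. Let $U$ and $U'$ be the discs about $z_0$ of radii $\delta$ and $\delta'$, and put
\[
\cE_n=\{\varrho_n\ge\delta\}\ \subseteq\ \cE_n'=\{\varrho_n\ge\delta'\}.
\]
Then $\P(\cE_n)$ has a positive limit.

Fix $N$. Let $\cA_n$ be the event that at least three of the polynomials $q_n-z^\ell g_n$, $1\le\ell\le N$, have at most $K$ zeros in $U$. The number of such $\ell$ is at most $2+N1_{\cA_n}$. By Lemma~\ref{lem:plant}, its mean is $N\P(\cE_n)+o(1)$. Hence
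\begin{equation}
\label{eq:A}
\P(\cA_n)\ge\P(\cE_n)-2/N-o(1).
\end{equation}

Put $J_n=\int_U\min(1,|R_{ju}|)$. This integral and the three events depend only on the pair $(q_n,g_n)$. By Lemma~\ref{lem:plant} and Skorokhod's representation theorem, we may suppose, for the purpose of computing their laws, that $(q_n,g_n)\to(F,0)$ almost surely on $\DD$. For each outcome, apply Lemma~\ref{lem:montel} along those $n$ for which $\cA_n$ occurs. This yields
\[
\E[1_{\cA_n}J_n]\to0,\qquad \P(\cA_n\setminus\cE_n')\to0 .
\]
The second limit and \eqref{eq:A} give
\[
\P(\cE_n\setminus\cA_n)\le\P(\cE_n')-\P(\cA_n)+o(1)\le\P(\delta'\le\varrho\le\delta)+2/N+o(1).
\]
The right side can be made arbitrarily small by taking $\delta'$ close to $\delta$ and $N$ large. Since $J_n$ is bounded by the area of $U$, we conclude that $\E[1_{\cE_n}J_n]\to0$.

By Fubini's theorem, the function $z\mapsto\E[1_{\cE_n}\min(1,|R_{ju}(z)|)]$ tends to zero in $L^1(U)$. Along a further subsequence it tends to zero almost everywhere, and in particular at some point with $|z|>1/r_*$. Lemma~\ref{lem:cav} then gives $\P(\cE_n)\to0$, a contradiction.
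\end{proof}

Together, Theorems~\ref{thm:out} and~\ref{thm:edge} identify the edge. The number of eigenvalues of modulus greater than $r$ is bounded in probability when $r>r_*$, and it diverges in probability when $r<r_*$.

\begin{remark}{\sc (The Adjacency Matrix)}
For $\gamma=0$ we have $S(\alpha)=C$, so $\alpha_*=2$ and $r_*=\sqrt{\rho(C)}>1$. No polygon is an outlier, and the outliers are those found in \cite{CS}. Theorem~\ref{thm:edge} adds the matching lower bound. If exactly $N$ eigenvalues of $C$ have modulus above $\sqrt{\rho(C)}$, then the $(N+1)$-th largest modulus of an eigenvalue of $A$ converges in probability to $\sqrt{\rho(C)}$.
\end{remark}

\section{The cyclic example revisited}
\label{sec:app}

We can now say exactly when the planted eigenvalue \eqref{eq:mu} becomes an outlier.

\begin{corollary}
\label{cor:cyc}
In Example~\ref{ex:cyc}, put
\[
\eta_*=\frac1{\P(\Delta\ge1)}\ \min_{1\le\alpha\le2}\Bigl(\E\bigl[\Delta^{1-\alpha};\,\Delta\ge1\bigr]\Bigr)^{1/\alpha}.
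\]
\begin{itemize}
\item[(a)] If $\eta>\eta_*$, then $|\mu|>r_*$ and an eigenvalue of $B$ converges to $\mu$ in probability. For all but countably many such $\eta$, this eigenvalue is w.h.p.\ simple, and it has a right eigenvector whose mean on block $(g,s)$ converges in probability to $(1-e^{-\bar d_s})\theta_{g,k}$.
\item[(b)] If $\eta\le\eta_*$, then the limiting outliers are the polygons of Theorem~\ref{thm:out} and at most the positive number $m(1)$.
\item[(c)] For every $\eta$, the root of unity $\theta_{1,k}$ is itself an eigenvalue of $B$ with probability bounded away from zero as $n\to\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
The function $m(\alpha)^{1/\alpha}$ decreases on $(0,\alpha_*]$ and increases on $[\alpha_*,2]$. If $\alpha_*\le1$, then $\eta_*=1$, and Theorem~\ref{thm:out} gives only polygons. If $\alpha_*>1$, then $r_*=\eta_*m(1)$, while all nonzero eigenvalues of $M$ other than $m(1)$ have modulus $\eta m(1)$. Parts (a) and (b) now follow from Theorems~\ref{thm:out} and~\ref{thm:vec}.

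By (F2), with probability bounded away from zero there is a $k$-cycle all of whose vertices have out-degree one. No edge leaves this cycle, so its eigenvalues are eigenvalues of $B$. This proves (c).
\end{proof}

Part (c) shows that at constant mean degree the rule of taking the eigenvalue nearest to $\theta_{1,k}$ misses the planted eigenvalue with positive limiting probability, however strong the signal is. Theorem~\ref{thm:out} gives the law of all the competing outliers.

With one activity class of mean degree $3$, direct evaluation gives $h(2)>0$, so $\alpha_*=2$. Here $r_*\approx0.641$ and $\eta_*\approx0.675$, and the variance heuristic of Section~\ref{sec:ex} is correct.

With uneven activity the heuristic can be far off. Let a small fraction $p$ of the vertices have mean out-degree $1$, and let the others have mean out-degree $\bar d$. For each $\alpha>1$ we have $m(\alpha)\le p+o(1)$ as $\bar d\to\infty$. On the other hand, $m(2)\ge\P(\Delta=1)\ge p/e$. Hence
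\[
\limsup_{\bar d\to\infty}r_*\le p,\qquad \sqrt{m(2)}\ge\sqrt{p/e}.
\]
Since $m(1)\ge1-p-o(1)$, we have $\alpha_*>1$ for large $\bar d$. The second-moment radius therefore overstates both the edge and the required signal strength, by a factor that is unbounded as $p\to0$.

\section{Conclusions and Further Work}
\label{sec:conc}

For supercritical directed block models with finitely many blocks, positive rates and constant mean degrees, we have located the outer edge of the spectrum of $D^{-\gamma}A$ and found the limit of everything beyond it. In this model a complex outlier has one of two origins. It comes either from the block structure or from a single short cycle through vertices of low out-degree.

Several questions remain. We have not shown that eigenvalues fill the interior of the disc, or that a positive fraction of them lie near each point of its boundary. Corollary~\ref{cor:cyc} gives the threshold for an eigenvalue to become an outlier, and it does not rule out detection below $\eta_*$ by other statistics. Our matrix is built on the whole graph. Restricting to the largest strongly connected component and recomputing the degrees, as is done for real networks in \cite{KS}, gives a model without sinks, to which Section~\ref{sec:edge} does not apply as written. It would also be useful to let the number of blocks grow with $n$.

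\end{document}
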